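\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\T}{\mathcal T}
\newcommand{\Rad}{\mathcal R}
\newcommand{\mm}{\mathsf m}

\title[Partially Frozen Neurons]{Sharp Approximation Rates for Shallow
ReLU$^k$ Networks with Partially Frozen Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shallow neural networks, frozen weights, saturation, critical Besov spaces}
\subjclass[2020]{41A25, 41A40, 41A46, 46E35}

\begin{document}
\begin{abstract}
A normalized $\operatorname{ReLU}^k$ neuron on a bounded Lipschitz domain in
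$\R^d$ has $d$ inner parameters. We freeze $D$ of them in every neuron by
prescribing the weights of $D+1$ inputs, either at random or quasi-uniformly.
The other weights, the biases and the outer coefficients are optimized. Let
$k\ge1$, $0\le m\le k$ and $2\le D\le d-1$. For every smooth target with a
nonzero derivative of order $k+1$ in the frozen inputs, the best $H^m$ error
with $n$ neurons has the exact order $n^{-S_D}$, where
\[
 S_D=\frac12+\frac{k-m+1/2}{D}.
\]
For the unit ball of $B^s_{p,q}$ with $0<p<1$, $0<q\le1$, $s\ge k+d/p$, and a
sufficiently large fixed coefficient budget, the optimal algebraic exponent is
the minimum of $S_D$, an angular exponent and a direction--bias exponent. On
the critical line $s=k+d/p$ the angular exponent equals $S_{d-1}$. The optimal
exponent there is therefore attained without adapting any direction. In the
strict angular regime, with all directions frozen, every function of the
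critical space other than a polynomial of degree at most $k$ converges at
exactly the worst-case rate. The results concern best approximation only.
\end{abstract}
\maketitle

\section{Introduction and main results}

Shallow networks serve as trial spaces for differential equations in two ways.
One may prescribe all inner parameters and solve a linear problem, or optimize
all of them. Wang \cite{W} measured the gain from optimization on the critical
Besov ball $B^{k+d/p}_{p,q}(\Omega)$, $0<p<1$, $0<q\le1$, which embeds in the
$\operatorname{ReLU}^k$ variation space \cite{LW}. For $d\ge3$ and a fixed
$\ell^1$ budget, the optimal algebraic exponent in $H^m$ is
\begin{equation}\label{eq:wang}
 \min\Bigl\{\frac{\tau_0}{d-1},\ \frac{\tau_0+1/p-1/2}{d}\Bigr\},
 \qquad \tau_0=k-m+\frac d2 .
\end{equation}
The linear theory of \cite{LMX} gives $\tau_0/d$ on the same class.

We ask which parameters of a neuron produce this gain, and how many of them
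must be adapted to reach a given rate. The construction in \cite{W} does not
decide this, because it places many neurons on the same direction. That is
impossible once each neuron has received its own random weights.

The answer is a hierarchy of saturation orders, one for each number of frozen
parameters. When only the bias is free, the saturation order is the first
exponent in \eqref{eq:wang}. Thus a number that arises in \cite{W} from a
shrinking bump also governs fixed smooth targets.

\subsection{Notation and statement of the main results}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain with $d\ge3$.
Let $k\ge1$ and $0\le m\le k$ be integers, and put $\sigma_k(t)=\max\{t,0\}^k$.
For $1\le D\le d-1$ write $x=(x',x'')\in\R^{D+1}\times\R^{d-1-D}$ and
\[
 w(\omega)=\frac{\omega'}{|\omega'|}\in\Sph^D,\qquad
 \beta=k-m+\frac12,\qquad S_D=\frac12+\frac\beta D .
\]
The triangle inequality gives
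\begin{equation}\label{eq:polar}
 |\omega'|\,|w(\omega)-w(\tilde\omega)|\le2|\omega-\tilde\omega| .
\end{equation}
Constants in $\lesssim$ and $\simeq$ do not depend on widths or scales. They
may depend on the indices, the domain, the budget and the sequence $W$ below.

\begin{definition}[Partially frozen networks]
Given a sequence $W=(w_j)_{j\ge1}$ in $\Sph^D$, let $\Sigma_n^W$ consist of the
functions
\[
 \sum_{j=1}^na_j\sigma_k(\omega_j\cdot x-b_j),\qquad
 a_j,b_j\in\R,\quad|\omega_j|=1,\quad\omega_j'\ne0,\quad w(\omega_j)=w_j .
\]
In $\Sigma^W_{n,M}$ we also require $\sum_j|a_j|\le M$ and $|b_j|\le M$. Put
\[
 e_n^W(f)=\inf_{g\in\Sigma_n^W}\|f-g\|_{H^m(\Omega)},\qquad
 E_n^W=\sup_{\|f\|_{B^s_{p,q}(\Omega)}\le1}\ \inf_{g\in\Sigma^W_{n,M}}
 \|f-g\|_{H^m(\Omega)} .
\]
\end{definition}

By homogeneity, $\Sigma_n^W$ is the set of networks
$\sum_ja_j\sigma_k(w_j\cdot x'+v_j\cdot x''-b_j)$ with free $a_j,v_j,b_j$. Each
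neuron keeps $d-D$ free inner parameters. For $D=d-1$ only its bias remains.

\begin{definition}[Regular sequences]
Let $N_n(w,R)=\#\{j\le n:|w_j-w|\le Rn^{-1/D}\}$. We call $W$ \emph{regular} if,
for some $c,C>0$,
\begin{align}
 \sup_n\int_{\Sph^D}e^{\lambda N_n(w,1)}\,dw&<\infty
 &&\text{for every }\lambda>0,\label{eq:R1}\\
 \int_{\Sph^D}e^{-N_n(w,R)}\,dw&\le Ce^{-cR^D}
 &&\text{for all $n$ and }1\le R\le n^{1/D}.\label{eq:R2}
\end{align}
\end{definition}

A sequence with quasi-uniform initial segments is regular. By
Lemma~\ref{lem:random}, so is almost every independent uniform sequence. The
latter is what one obtains by freezing the weights of $x'$ at a standard
Gaussian initialization.

\begin{theorem}[Exact order for individual targets]\label{thm:individual}
Let $W$ be regular. Suppose that $f\in H^{k+(D+1)/2}(\Omega)$ and
$\partial_{x'}^\gamma f\not\equiv0$ for some $|\gamma|=k+1$. Then
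\[
 \liminf_{n\to\infty}n^{S_D}e_n^W(f)>0 .
\]
If in addition $D\ge2$ and $f\in C^\infty(\overline\Omega)$, then
$e_n^W(f)\simeq n^{-S_D}$, with constants depending on $f$.
\end{theorem}

For Besov balls set
\[
 \alpha=\frac1p-\frac12,\quad \tau=s-m-d\alpha,\quad
 A=\frac\tau{d-1},\quad G=\frac{\tau+\alpha}d,\quad \Gamma=\min\{A,G,S_D\}.
\]

\begin{theorem}[Sharp exponents on Besov balls]\label{thm:besov}
Let $W$ be regular, $2\le D\le d-1$, $0<p<1$, $0<q\le1$ and $s\ge k+d/p$. For
every sufficiently large fixed $M<\infty$ and all $n\ge2$,
\[
 n^{-\Gamma}(\log n)^{-\kappa_-}\lesssim E_n^W\lesssim
 n^{-\Gamma}(\log n)^{\kappa_+}.
\]
Here $\kappa_-=2\tau$ if $G<\min\{A,S_D\}$, and $\kappa_+=(1/p-1/q)_+$ if
$A=G=\Gamma$. Otherwise these exponents are zero. For $D=1$ the lower bound
holds as well, and $E_n^W\lesssim n^{-\Gamma+\varepsilon}$ for every
$\varepsilon>0$ and $M\ge M(\varepsilon)$.
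\end{theorem}

Define $p_*$ by $1/p_*=S_{d-1}+1/2$. This is the transition point of
\eqref{eq:wang}.

\begin{corollary}[The role of the critical line]\label{cor:critical}
Under the assumptions of Theorem~\ref{thm:besov} with $D\ge2$, freezing lowers
the optimal algebraic exponent if and only if $S_D<\min\{A,G\}$. When all
directions are frozen, that is $D=d-1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $s=k+d/p$ the exponent is still \eqref{eq:wang}.
\item For $p\le p_*$ and $s>k+d/p$ the exponent is strictly smaller than that
of fully adapted networks.
\item For $p<p_*$, every $f\in B^{k+d/p}_{p,q}(\Omega)$ that is not a polynomial
of degree at most $k$ satisfies $e_n^W(f)\simeq n^{-\tau_0/(d-1)}$, with
constants depending on $f$.
\end{enumerate}
\end{corollary}

Freezing the one remaining parameter has the opposite effect.

\begin{proposition}[Frozen biases]\label{prop:bias}
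Let $0\in\Omega$, $0<p<1$, $0<q\le1$ and $M<\infty$. Prescribe biases
$b_j\in[-M,M]$ with $\#\{j\le n:|b_j|\le t\}\lesssim1+nt$ for $t>0$. With free
unit directions and budget $M$, the worst-case $H^m$ error on the unit ball of
$B^{k+d/p}_{p,q}(\Omega)$ is at least $cn^{-\tau_0/d}(\log n)^{-2\tau_0}$ for
large $n$.
\end{proposition}

\paragraph{Comparison with linearized and fully adapted networks.}
The two ends of the scale $S_D$ are familiar. The formal value $S_d$ is the
variation-space exponent of Siegel and Xu \cite{SX2}, and it is attained on
smooth targets with no adapted inner parameter \cite{LMX}. The value
$S_1=k+1-m$ is the exponent obtained in \cite{SX1} for very smooth targets when
everything is adapted. Theorem~\ref{thm:individual} realizes every intermediate
value as an exact order. Theorem~\ref{thm:besov} gives the upper bounds of
\cite{W} from a much smaller class, and with no logarithm when $p>p_*$.

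The closest lower bounds are those of Mao and Xu on the sphere \cite{MX} and of
Liu, Mao and Xu on domains \cite{LMX2}. For a fixed target of smoothness above
$k+(d+1)/2$, they bound the $L^2$ error from below by
$cn^{-1/2}\underline h^{k+1/2}$, where $\underline h$ is the antipodal
separation of the parameters. In \cite{LMX2} the hyperplanes must meet a fixed
interior set. Under those hypotheses, directions separated by $cn^{-1/(d-1)}$
already give the lower exponent $S_{d-1}$ for $m=0$. Random directions are much
less separated, and for $D<d-1$ no separation is available at all. The matching
upper bounds in those papers concern $\underline h\simeq n^{-1/d}$.

\paragraph{Comparison with other forms of partial training.}
Williams et al.\ \cite{Wil} prove universality when only biases are learned.
They freeze the outer coefficients too, and they do not obtain sharp rates. He,
Lao, Lu and Zhang \cite{HLLZ} study networks in which a proportion of the
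neurons is trainable. Here a part of every neuron is trainable.

\paragraph{Contribution and proof structure.}
Section~\ref{sec:uplem} prepares the upper bound. From \cite{W} we take the
ridge representation of wavelets and the combination of a high-order angular
rule with interpolation in the bias. The new step is to place the neurons on
helices in parameter space, so that the direction turns as the bias moves,
somewhat as in fan-beam tomography \cite{Nat}. Section~\ref{sec:up} then
transfers these neurons to the frozen weights. It uses a stopping time and
local moment matching, the latter being standard for scattered translates
\cite{DR}. Sections~\ref{sec:lowlem} and~\ref{sec:low} construct a test function
that annihilates a given network exactly. The device of multiplying factors with
one-sided spectrum comes from Hal\'asz's lemma in Tur\'an's power sum method
\cite[Chapter~5]{Mon}.

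\section{Lemmas for the upper bound}\label{sec:uplem}

We first check that random weights are admissible.

\begin{lemma}[Random sequences]\label{lem:random}
A sequence of independent uniform points of $\Sph^D$ is almost surely regular.
\end{lemma}

\begin{proof}
Normalize $dw$ to be a probability. Let $\varpi\simeq R^D/n$ be the measure of a
cap of radius $Rn^{-1/D}$, and put $Y=\int e^{\lambda N_n(w,R)}dw$ and
$a=e^\lambda-1$. Then $\mathbb EY=(1+\varpi a)^n$. For two disjoint caps the
integrands have covariance $(1+2\varpi a)^n-(1+\varpi a)^{2n}\le0$. Hence
\[
 \operatorname{Var}Y\lesssim n^{-1}R^D\bigl(1+\varpi(e^{2\lambda}-1)\bigr)^n .
\]
For a fixed integer $\lambda>0$ and $R=2$, the mean is bounded and the variance
is $O(1/n)$. For $\lambda=-1$, Chebyshev's inequality gives
$\mathbb P(Y>2e^{-cR^D/4})\lesssim n^{-1}R^De^{-cR^D/2}$. Apply the
Borel--Cantelli lemma to dyadic $n$ and $R$. The other values follow because
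the counts increase with the sample and with the cap.
\end{proof}

\subsection{Molecules and wavelet reduction}

For a measure $\nu$ on $\Sph^{d-1}\times\R$ put
$\T\nu(x)=\int\sigma_k(\omega\cdot x-b)\,d\nu(\omega,b)$. For each level $j\ge0$
and $h=h_j=2^{-j}$, partition the sphere into sets $U$ of diameter $O(h)$ and
measure $\simeq h^{d-1}$. The sets $Q=U\times[ih,(i+1)h)$ are the \emph{cells} of
side $h_Q=h$, and the cells over one $U$ form a \emph{column}. Only cells in a
fixed bounded range of $b$ will be retained, so a column has $O(1/h)$ cells.
Let $Q^*$ be the $Ch_Q$-neighborhood of $Q$, with $C$ large and fixed.

Put $L=k+d+2$. A \emph{molecule of size $\mm$ at $Q$} is a measure supported in
$Q^*$ such that
\[
 \|\nu\|_{\rm TV}\le\mm,\qquad
 \Bigl|\int\varphi\,d\nu\Bigr|\le\mm\,h_Q^L\|\varphi\|_{C^L(Q^*)}
 \quad\text{for all smooth }\varphi .
\]

\begin{lemma}[Bessel estimate]\label{lem:bessel}
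For finitely many molecules $\nu_Q$ of sizes $\mm_Q$ at distinct cells,
\[
 \Bigl\|\sum_Q\T\nu_Q\Bigr\|_{H^m(\Omega)}^2\lesssim\sum_Qh_Q^{2\beta}\mm_Q^2 .
\]
The same bound holds for $x\mapsto\sum_Q(\T\nu_{Q,x})(x)$ if, for $x$ in a fixed
neighborhood of $\overline\Omega$, each $\partial_x^\gamma\nu_{Q,x}$ is a
molecule of size $C_\gamma\mm_Q$ at $Q$.
\end{lemma}

\begin{proof}
Smooth multipliers and changes of variables preserve molecules up to constants.
Differentiate in $x$, and use a partition of unity on the sphere and
homogeneity. After a signed permutation of the coordinates, it remains to bound
in $L^2(\Omega)$ the function
\[
 g(x_1,\bar x)=\int\phi(x_1+a\cdot\bar x-b)\,d\nu(a,b).
\]
Here $\nu=\sum\nu_Q$ is supported in a fixed ball of $\R^d$, and $\phi$ is a
truncated power of degree at least $k-m$ times a smooth cutoff. Plancherel's
theorem in $x_1$ gives
\[
 \|g\|_{L^2(\Omega)}^2\lesssim\int_{|\bar x|\le C}\int_\R(1+|\lambda|)^{-2\beta-1}
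 |\widehat\nu(-\lambda\bar x,\lambda)|^2\,d\lambda\,d\bar x .
\]
For $|\lambda|\le1$ use $|\widehat\nu|\lesssim\sum\mm_Qh_Q^L$, the
Cauchy--Schwarz inequality and $\sum_Qh_Q^{2L-2\beta}<\infty$. For
$|\lambda|>1$, the substitution $\zeta=-\lambda\bar x$ bounds the integral by
$C\|\nu\|^2_{H^{-\beta-d/2}(\R^d)}$.

Let $\nu^j$ be the part of $\nu$ on level $j$, and let $M_j^2$ be the sum of
$\mm_Q^2$ on that level. Write $\Delta_i$ for Littlewood--Paley blocks and
$K_i(y)=2^{id}(1+2^i|y|)^{-d-1}$. Then $|\Delta_i\nu_Q|\lesssim K_i*|\nu_Q|$. For
$i\le j$ we also have
$|\Delta_i\nu_Q|\lesssim2^{(i-j)L}\mm_QK_i(\cdot-y_Q)$ with $y_Q\in Q^*$. On
level $j$, the functions $K_i*|\nu_Q|/\mm_Q$ sum to $O(2^{id})$ when $i>j$, and
the functions $K_i(\cdot-y_Q)$ sum to $O(2^{jd})$ when $i\le j$. All of them
have bounded integrals. The Cauchy--Schwarz inequality therefore gives
\[
 2^{-i(\beta+d/2)}\|\Delta_i\nu^j\|_2\lesssim2^{-j\beta}M_j
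 \begin{cases}2^{-(i-j)\beta},&i>j,\\ 2^{-(j-i)(L-\beta-d/2)},&i\le j.\end{cases}
\]
Young's inequality for sequences proves the first assertion. For the second,
multiply $\nu_{Q,x}$ by a cutoff in $x$, expand in a Fourier series in $x$, and
apply the first assertion to each of the rapidly decreasing coefficients.
\end{proof}

The next lemma expresses Besov sparsity as a bound that is the same in every
column. This uniformity is what lets evenly spread weights serve all targets.

\begin{lemma}[Cell decomposition]\label{lem:cells}
Fix $L'\ge L$. Let $0<p<1$, $0<q\le1$, $s_+=s-k-d/p\ge0$ and
$\|f\|_{B^s_{p,q}(\Omega)}\le1$. Then $f=\sum_j\sum_{h_Q=h_j}\T\rho_Q$ in
$H^m(\Omega)$, with densities $\rho_Q$ supported within $O(h_Q)$ of $Q$. There are
numbers $v_Q,c_j\ge0$ with $\|(c_j)\|_{\ell^q}\lesssim1$ and the following
properties.
\begin{enumerate}[label=(\roman*)]
\item $|\nabla^i\rho_Q|\lesssim v_Qh_Q^{-d-i}$ for $i\le L'$.
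\item If $h_Q<1$, then $\rho_Q$ is a molecule of size $O(v_Q)$ at $Q$.
\item In each column of level $j$,
$\bigl(\sum_Qv_Q^p\bigr)^{1/p}\le V_j:=c_jh_j^{d-1+s_+}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $f$ with compact support \cite{Ry} and expand it in compactly supported
wavelets \cite[Section~3.1]{Tri}, as in \cite[Lemma~2.8]{W}. This gives
\[
 f=\sum_{j,l}\lambda_{jl}\,\psi_{jl}\Bigl(\frac{x-x_{jl}}{h_j}\Bigr),\qquad
 \bigl\|\bigl(h_j^{d/p-s}\|(\lambda_{jl})_l\|_{\ell^p}\bigr)_j\bigr\|_{\ell^q}\lesssim1 .
\]
The centers are bounded. The $\psi_{jl}$ belong to a finite family with any
prescribed finite smoothness and, for $j\ge1$, any prescribed number of
vanishing moments. Polar Fourier inversion gives
\[
 \psi(x)=\int_{\Sph^{d-1}}V(\omega,\omega\cdot x)\,d\omega,\qquad
 V(\omega,y)=\frac1{2(2\pi)^d}\int_\R e^{ity}|t|^{d-1}\widehat\psi(t\omega)\,dt .
\]
For $j\ge1$, divide the integrand by $k!\,(it)^{L-k-1}$ to obtain $Z$ with
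$V=k!\,\partial_y^{L-k-1}Z$. With enough smoothness and moments, integration by
parts in $t$ shows that all derivatives of $Z$ up to order $L+L'$ are
$O((1+|y|)^{-2/p})$. Level $j$ of the expansion equals $\T(\partial_b^LF_j)$,
where
\[
 F_j(\omega,b)=h_j^{L-k-1}\sum_l\lambda_{jl}
 Z_{jl}\Bigl(\omega,\frac{b-\omega\cdot x_{jl}}{h_j}\Bigr).
\]
Take a smooth partition of unity $(\zeta_Q)$ at scale $h_j$ and points
$(\omega_Q,b_Q)\in Q$. Put
\[
 \rho_Q=\partial_b^L(\zeta_QF_j),\qquad
 v_Q=h_j^{d-1-k}\sum_l|\lambda_{jl}|
 \Bigl(1+\frac{|b_Q-\omega_Q\cdot x_{jl}|}{h_j}\Bigr)^{-2/p}.
\]
Then (i) follows from Leibniz' rule, (ii) from integration by parts, and (iii)
from $p$-subadditivity. If $|b_Q|$ is large, then $\T\rho_Q=0$ on $\Omega$,
because the neuron is there a polynomial in $b$ of degree less than $L$. We
discard these cells.

On level zero, let $V$ be the profile of the whole level and use the density
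$\partial_b^{k+1}V/k!$ times a fixed cutoff in $b$. It represents the level on
$\Omega$ up to a polynomial of degree at most $k$ with coefficients
$O(\|(\lambda_{0l})_l\|_{\ell^1})$. The neurons with $b$ in a sufficiently
negative fixed interval span these polynomials \cite[Lemma~2.2]{W}. A smooth
density of the same size therefore represents the remainder. Split the total
density among $O(1)$ cells.
\end{proof}

\subsection{Discretization along helices}

A \emph{$\delta$-piece} with mark $(\omega,b)$, where $\omega'\ne0$, is a measure
supported on
\[
 \bigl\{\bigl((|\omega'|w,\omega''),t\bigr):\ w\in\Sph^D,\
 |w-w(\omega)|\le\delta,\ |t-b|\le\delta\bigr\}.
\]
We now replace each density by such pieces. Property (iii) below is the reason
for using helices, since it fails for families of parallel hyperplanes.

\begin{lemma}[Helical discretization]\label{lem:helix}
Let $0<\theta<\beta+1/2$, and take $L'$ large in Lemma~\ref{lem:cells}. Let
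$\delta\le1$ be dyadic. Let $z_Q\ge0$ be integers with $z_Q=0$ if $h_Q<\delta$
and $z_Q\ge1$ if $h_Q=1$. There is a random finite sum $\mu$ of $\delta$-pieces,
each attached to a cell with $z_Q\ge1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item In every realization,
$\|f-\T\mu\|_{H^m}^2\lesssim\sum_Qh_Q^{2\beta}v_Q^2(1+z_Q)^{-2\theta}$.
\item The pieces attached to $Q$ have total variation $O(v_Q/z_Q)$ each, and
their marks lie in $Q^*$. The expected counting measure of their marked
directions has density $O(z_Qh_Q^{1-d})$ on $\Sph^{d-1}$.
\item The pieces form independent groups. For $R\ge1$, one group has $O(R)$
marks with $w(\omega)$ in any given cap of radius $R\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the cells with $z_Q=0$, and Lemma~\ref{lem:bessel} bounds their sum as
in (i). Choose $\eta\in(0,1)$ with $(1-\eta)(2\beta+1-\eta)\ge2\theta$, and let
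$L'\ge\theta(d-1)/\eta$. Consider a cell with $z=z_Q\ge1$, and write $h=h_Q$,
$v=v_Q$. Let $u$ be the largest power of two not exceeding
$\min\{z^{1-\eta},h/\delta\}$. With a large constant $y_0$, put
\[
 y=y_0(z/u)^{1/(d-1)},\qquad \Delta=h/y,\qquad \ell=h/u\ge\delta .
\]

\textbf{Step 1: helical coordinates.}
Take a smooth partition of unity $\chi_1,\dots,\chi_{D+1}$ on $\Sph^D$ such that
the $\iota$th coordinate is bounded away from zero on the support of
$\chi_\iota$. We treat each $\rho=\rho_Q\,\chi_\iota(w(\omega))$ separately. Fix a
coordinate plane in the variables $x'$ that contains the $\iota$th axis. Let
$\Pi$ be the projection onto it, and let $O_b$ be the rotation in it by the
angle $\kappa(b-b_Q)$. The constant $\kappa>0$ is so small that
\[
 \Phi(x,\xi,b)=O_b\xi\cdot x-b\qquad\text{satisfies}\qquad
 \partial_b\Phi\le-\tfrac12\quad\text{near }\overline\Omega,
\]
and that the angles occurring on $Q^*$ are less than one. With
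$\tilde\rho(\xi,b)=\rho(O_b\xi,b)$ we have
$\T\rho=\iint\tilde\rho\,\sigma_k(\Phi)\,db\,d\xi$. The factor
$\chi_\iota(w(\omega))$ may be singular at $\omega'=0$, but its derivatives along
the rotation are bounded. Hence
\begin{equation}\label{eq:rho}
 |\partial_b^i\tilde\rho|\lesssim vh^{-d-i}\quad(i\le L'),\qquad
 |\Pi\xi|\gtrsim|\xi'|\quad\text{where }\tilde\rho\ne0 .
\end{equation}

\textbf{Step 2: reduction to finitely many helices.}
Cut the $\xi$-support of $\tilde\rho$ along a grid of mesh $\Delta$ into
$O(y^{d-1})$ sets $I$. Within distance $O(\Delta)$ of each $I$ there is a cap of
radius $\simeq\Delta$ on which $|\Pi\xi|\gtrsim|\xi'|>0$. Indeed, start from
$\xi_0\in I$. If $|\Pi\xi_0|\le1/2$, move by $\Delta$ in the direction of
increasing $|\Pi\xi|$, and otherwise stay at $\xi_0$. Near the resulting point,
$|\Pi\xi|\gtrsim|\Pi\xi_0|+\Delta\gtrsim|\xi'|$.

In local coordinates, place in this cap a tensor grid $(\xi_{I,l})_l$ with $L'$
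points per axis and spacing $\simeq\Delta$. Translate it by a uniform random
vector from one mesh cube, independently for all $Q,\iota,I$. Its Lagrange
polynomials $\Lambda_{I,l}$ are bounded on $I$. Replace the part of
$\tilde\rho$ over $I$ by the densities
\[
 g_{I,l}(b)=\int_I\tilde\rho(\xi,b)\Lambda_{I,l}(\xi)\,d\xi,\qquad
 |g_{I,l}|\lesssim vy^{1-d}h^{-1},
\]
on the helices $b\mapsto(O_b\xi_{I,l},b)$.

To estimate the error, note that
$\partial_\xi[\sigma_k(\Phi)]=(\partial_\xi\Phi/\partial_b\Phi)\,
\partial_b[\sigma_k(\Phi)]$. For $g\in C_c^{L'}$ and $|\gamma|\le L'$, repeated
integration by parts gives
\begin{equation}\label{eq:transport}
 \partial_\xi^\gamma\int g(b)\sigma_k(\Phi)\,db
 =\sum_{i\le|\gamma|}\int X_{\gamma,i}(x,\xi,b)\,g^{(i)}(b)\,\sigma_k(\Phi)\,db ,
\end{equation}
where the $X_{\gamma,i}$ have bounded derivatives of all orders. Fix
$\xi_0\in I$ and take $g=\tilde\rho(\xi_0,\cdot)$. By \eqref{eq:rho} and
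$\min\{i,L\}$ integrations by parts, the measure $X_{\gamma,i}g^{(i)}db$ on a
nearby helix is a molecule at $Q$ of size $O(vh^{1-d-L'})$. The same holds for
its $x$-derivatives.

Expand $\xi\mapsto\int g\,\sigma_k(\Phi)\,db$ about $\xi_0$ by Taylor's formula
with integral remainder of order $L'$. Interpolation reproduces the polynomial
part. The remainder is an average of the terms \eqref{eq:transport} with
factors $O(\Delta^{L'})$. After integration in $\xi_0$, the error of this step
is $(\T\nu_{Q,x})(x)$ for an $x$-dependent molecule of size
$O(vy^{-L'})=O(vz^{-\theta})$. Lemma~\ref{lem:bessel} sums these errors as
required in (i).

\textbf{Step 3: cutting the helices.}
Cut each helix at the points $b\in\ell\mathbb Z$. This gives $O(u)$ segments,
each of mass $O(vy^{1-d}/u)=O(v/z)$. If $\ell=\delta$, each segment is a
$\delta$-piece marked at its midpoint, and there is no further error.

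If $\ell>\delta$, then $u\simeq z^{1-\eta}$. Replace each segment by $L$ equally
spaced point masses on it with the same moments in $b$ of order less than $L$.
These point masses are the pieces. By Taylor's formula, the difference is a
molecule of size $O(v/z)$ at a cell $P$ of side $\ell$. Let $\mm_{Q,P}$ be the
sum of the sizes that $Q$ contributes to $P$. Each helix contributes $O(1)$
segments to $P$, so $\mm_{Q,P}\lesssim v_Q/u_Q$. Also
$\sum_P\mm_{Q,P}\lesssim v_Q$. For fixed $P$, only $O(1)$ cells $Q$ contribute
for each dyadic value of $u_Q$. Thus
\[
 \sum_Ph_P^{2\beta}\Bigl(\sum_Q\mm_{Q,P}\Bigr)^2
 \lesssim\sum_{P,Q}h_P^{2\beta}u_Q^\eta\mm_{Q,P}^2
 \lesssim\sum_{Q:\,\ell_Q>\delta}h_Q^{2\beta}v_Q^2u_Q^{-2\beta-1+\eta}.
\]
Lemma~\ref{lem:bessel} and the choice of $\eta$ complete the proof of (i).

\textbf{Step 4: distribution of the marks.}
The marks attached to $Q$ have $O(u)$ deterministic biases. For each of them the
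marked directions are a rotation of the points $\xi_{I,l}$. The caps in Step~2
have bounded overlap, so these points have expected density $O(\Delta^{1-d})$.
Since $u\Delta^{1-d}\simeq zh^{1-d}$, this proves (ii).

A group consists of the pieces with the same $Q,\iota,I$. It lies on $O(1)$
helices, each carrying $O(1)$ marks per bias interval of length $\delta$. On
these helices $|\Pi\xi|\gtrsim|\xi'|$, and hence
$|w(O_b\xi)-w(O_t\xi)|\gtrsim|b-t|$. This proves (iii).
\end{proof}

\section{Proof of the upper bound}\label{sec:up}

Throughout this section $\delta$ is a small dyadic number and $N=\delta^{-D}$. We
call a random sum of $\delta$-pieces \emph{balanced} if it satisfies
Lemma~\ref{lem:helix}(iii), every piece has total variation $O(1/N)$ and a
bounded marked bias, and the marked directions have expected density $O(N)$ on
$\Sph^{d-1}$.

\subsection{Resource allocation}

\begin{proposition}[Balanced approximation]\label{prop:alloc}
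Let $f$ be as in Lemma~\ref{lem:cells}. Suppose $0<\Gamma'\le\min\{A,G\}$ and
$\Gamma'<\beta+1/2$. There is a balanced $\mu$ such that, in every realization,
$\|f-\T\mu\|_{H^m}\lesssim N^{-\Gamma'}$. If $A=G=\Gamma'$, this bound carries the
additional factor $(\log N)^{(1/p-1/q)_+}$.
\end{proposition}

\begin{proof}
Fix $\theta\in(\Gamma',\beta+1/2)$ and put $H_0=N^{-1/(d-1)}\ge\delta$. Set
$z_Q=0$ if $h_Q<H_0$. Level $j$ has $O(h_j^{1-d})$ columns, and
\[
 h_j^{2\beta+1-d}V_j^2=c_j^2h_j^{2\tau}.
\]
The omitted levels therefore contribute $O(H_0^\tau)=O(N^{-A})$ to the error.

For $h_j\ge H_0$ we shall choose $0<a\le\min\{\alpha,\theta\}$ and numbers $Z_j$
with
\begin{equation}\label{eq:load}
 \sum_jZ_jh_j^{1-d}\lesssim N .
\end{equation}
Levels with $c_j=0$ are ignored. With $p_a=(a+1/2)^{-1}\ge p$, put
\[
 z_Q=\lfloor Z_j(v_Q/V_j)^{p_a}\rfloor+\lfloor Z_jh_j\rfloor
 +\lfloor Nv_Q\rfloor+\mathbf 1_{\{j=0\}} .
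\]
If $z_Q\ge1$, then $v_Q/z_Q\le2/N$. The sum of $z_Q$ over a column is
$O(Z_j+NV_j+\mathbf 1_{\{j=0\}})$. By \eqref{eq:load} and $\sum c_j\lesssim1$,
the measure of Lemma~\ref{lem:helix} is balanced. Moreover,
\[
 (1+z_Q)^{-\theta}\le\bigl(Z_j(v_Q/V_j)^{p_a}\bigr)^{-a}
 \min\{1,(Z_jh_j)^{a-\theta}\}.
\]
Since $2-2ap_a=p_a$, the squared error from the retained levels is
$O(\sum_j\epsilon_j^2)$, where
\[
 \epsilon_j=c_jh_j^\tau Z_j^{-a}\min\{1,(Z_jh_j)^{a-\theta}\}.
\]
We distinguish three cases, using $dG=(d-1)A+\alpha$.

\textbf{Case 1: $\alpha>\Gamma'$.}
Choose $\Gamma'<a<\min\{\alpha,\theta\}$ and $Z_j=(h_j/H_0)^{(d-1)\Gamma'/a}$. The
sum in \eqref{eq:load} is geometric. Since $\tau\ge(d-1)\Gamma'$, we get
$\epsilon_j\le c_jN^{-\Gamma'}$.

\textbf{Case 2: $\alpha\le\Gamma'$, but not $A=G=\Gamma'$.}
There is $a\le\alpha$ with $0<a<\Gamma'$ and $\tau+a\ge d\Gamma'$. If
$\alpha<\Gamma'$, take $a=\alpha$. If $\alpha=\Gamma'$, then $G>\Gamma'$ and we take
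$a$ slightly below $\alpha$. Put $t_j=h_jN^{1/d}$ and
$Z_j=Nh_j^{d-1}\min\{t_j,1/t_j\}^\eta$ with $\eta>0$. Then \eqref{eq:load} holds,
and
\[
 \epsilon_j\le c_jN^{-\Gamma'}
 \begin{cases}
 t_j^{\,d(\Gamma'-a)-\eta a},&t_j\le1,\\
 t_j^{\,d\Gamma'-(d-\eta)\theta},&t_j>1.
 \end{cases}
\]
For small $\eta$ both powers of $t_j$ are at most one.

\textbf{Case 3: $A=G=\Gamma'$.}
Here $\alpha=\Gamma'$. Take $a=\alpha$ and $Z_j=Nh_j^{d-1}c_j^p/Y$, where
$Y=\sum_{h_j\ge H_0}c_j^p$. Then \eqref{eq:load} holds and
$\sum\epsilon_j^2\le N^{-2\Gamma'}Y^{2/p}$. There are $O(\log N)$ retained levels,
so $Y^{1/p}\lesssim(\log N)^{(1/p-1/q)_+}$.
\end{proof}

\subsection{Transfer to the frozen weights}

Both the marks and the frozen weights fluctuate at scale $\delta$. We enlarge
the scale only where this causes a shortage of weights, which avoids a
logarithmic loss.

\begin{proposition}[Transfer]\label{prop:transfer}
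Let $W$ be regular, $D\ge2$, and $\mu$ balanced. Suppose
$\Lambda\le\delta n^{1/D}<2\Lambda$, where $\Lambda$ is a sufficiently large
constant, and let $n$ be large. For some realization of $\mu$ there is
$g\in\Sigma_n^W$ with bounded biases, $|a_j|\lesssim1/n$, and
\[
 \|\T\mu-g\|_{H^m(\Omega)}\lesssim N^{-S_D}.
\]
For $D=1$ one may take $\Lambda\simeq\log N$. The biases and $\sum_j|a_j|$ then
remain bounded, and the error is $O(N^{-S_1}\sqrt{\log N})$.
\end{proposition}

\begin{proof}
Write $\mu=\sum_i\mu_i$ with marks $(\omega^i,b^i)$, and put $w^i=w(\omega^i)$ and
$r_i=|(\omega^i)'|$. Identify $\Sph^D$ radially with the surface of
$[-1,1]^{D+1}$. We use the dyadic subcubes $I$ of its faces, with sides $R\delta$,
$R=1,2,4,\dots$. Assume first that $D\ge2$.

\textbf{Step 1: crowded cubes.}
Let $X_I$ count the points $w^i$ in $I$. For some constant $C_0$, it is a sum of
independent variables with values in $[0,C_0R]$, and $\mathbb EX_I\le C_0R^D$.
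Put $C_1=3C_0$, and call $I$ \emph{crowded} if $X_I>C_1R^D$. The inequality
$e^t\le1+2t$ on $[0,1]$ gives $\mathbb Ee^{X_I/(C_0R)}\le e^{2R^{D-1}}$. Hence $I$
is crowded with probability at most $e^{-R^{D-1}}\le e^{-R}$. Also,
$|\omega'|^{-D-1/2}$ is integrable on $\Sph^{d-1}$. We may thus fix a realization
with
\begin{equation}\label{eq:real}
 \sum_{I\text{ crowded}}e^{R(I)/2}+\sum_ir_i^{-D-1/2}\lesssim N .
\end{equation}

\textbf{Step 2: depleted cubes.}
Fix a tensor grid of $L^{D+1}$ points inside the unit cube of $\R^{D+1}$. Choose
$\varepsilon_0>0$ so that tensor polynomial interpolation remains uniformly
stable when each point moves by at most $\varepsilon_0$. Scale the first $D$
coordinates of the grid to $I$, and surround the resulting $L^D$ points by balls
of radius $\varepsilon_0R\delta$. For small $\varepsilon_0$ these balls are
disjoint and lie in $I$. Call $I$ \emph{depleted} if one of them contains fewer
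than $LC_1R^D$ of the points $w_1,\dots,w_n$.

In that case $N_n(w,c_0\Lambda R)<LC_1R^D$ on a fixed proportion of $I$, where
$c_0>0$ is a small constant. By \eqref{eq:R2} and Markov's inequality, the number
of depleted cubes of side $R\delta$ is at most
\begin{equation}\label{eq:depleted}
 CN\exp\bigl(LC_1R^D-c(c_0\Lambda R)^D\bigr).
\end{equation}
For large $\Lambda$ this is $O(Ne^{-R})$.

\textbf{Step 3: stopping time.}
Call a cube \emph{good} if it is neither crowded nor depleted. Only
$O(Ne^{-R/2})$ cubes of side $R\delta$ are not good. In particular, the faces are
good for large $n$. Starting from the faces, subdivide a cube whenever $R>1$ and
all its children are good. This ends with a partition into good cubes, of which
$O(Ne^{-R/4})$ have side $R\delta$. Let $R_i\delta$ be the side of the cube that
contains $w^i$. Each such cube holds at most $C_1R^D$ marks, so
\begin{equation}\label{eq:moments}
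 \sum_iR_i^t\lesssim N\qquad\text{for every fixed }t .
\end{equation}

\textbf{Step 4: interpolation.}
Give each piece $L$ frozen weights from each ball of its cube. The cube is good,
so this can be done without using any $w_j$ twice. Pair the $L$ weights from a
ball with the $L$ grid biases in $[b^i,b^i+R_i\delta]$. Assign to such a weight
$w_j$ the direction $\omega_j=(r_iw_j,(\omega^i)'')$, which is admissible in
$\Sigma_n^W$.

These nodes and $\mu_i$ lie on one slice, parameterized by the face coordinates
of $w$ and by $b$. The parameterization has uniformly bounded derivatives. Let
$a_j$ be the integral against $\mu_i$ of the Lagrange polynomial of the node, and
let $\tilde\mu_i$ be the resulting discrete measure. Then $|a_j|\lesssim1/N$. By
Taylor's formula, $\mu_i-\tilde\mu_i$ is a molecule of size $O(1/N)$ at the cell
of side $\min\{1,R_i\delta\}$ that contains the mark. Set $a_j=0$ for unused
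weights, and put $g=\sum_i\T\tilde\mu_i$.

Suppose that pieces $i$ and $i'$ are assigned to the same cell. Then
$R_{i'}\simeq R_i$, and $|w^i-w^{i'}|\lesssim R_i\delta/r_i$ by \eqref{eq:polar}.
For given $i$ this leaves $O(r_i^{-D})$ cubes of the partition, and hence
$O(r_i^{-D}R_i^D)$ indices $i'$. Lemma~\ref{lem:bessel} yields
\[
 \|\T\mu-g\|_{H^m}^2\lesssim N^{-2}\delta^{2\beta}\sum_iR_i^{2\beta+D}r_i^{-D}
 \lesssim N^{-1}\delta^{2\beta}=N^{-2S_D}.
\]
The second inequality follows from H\"older's inequality, \eqref{eq:real} and
\eqref{eq:moments}.

\textbf{Step 5: the case $D=1$.}
Take $C_1=3C_0\log N$. Each of the $O(N)$ cubes is crowded with probability
$O(N^{-3})$. Some realization therefore has no crowded cube and satisfies
\eqref{eq:real}. If $\Lambda$ is a large multiple of $\log N$, then
\eqref{eq:depleted} excludes depleted cubes. Thus all $R_i=1$, and the squared
error in Step~4 acquires the factor $C_1$. There are $O(N)$ pieces by
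\eqref{eq:real}, so $\sum_j|a_j|\lesssim1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:besov}]
For $D\ge2$ we have $\Gamma\le S_D<\beta+1/2$. Apply
Proposition~\ref{prop:alloc} with $\Gamma'=\Gamma$, and then
Proposition~\ref{prop:transfer} with $N\simeq n$. For $D=1$ take $\Gamma'$
slightly below $\Gamma$ and $N\simeq n/\log n$. All constants are uniform on the
unit ball. The zero network covers the finitely many small widths.
\end{proof}

\section{Lemmas for the lower bounds}\label{sec:lowlem}

Let $\Rad\varphi(\omega,b)$ be the integral of $\varphi$ over the hyperplane
$\omega\cdot x=b$. For $\varphi\in C_c^{k+1}(\R^d)$ and $|\gamma|=k+1$,
\begin{equation}\label{eq:dual}
 \int\sigma_k(\omega\cdot x-b)\,\partial^\gamma\varphi(x)\,dx
 =(-1)^{k+1}k!\,\omega^\gamma\,\Rad\varphi(\omega,b).
\end{equation}
To annihilate a network with arbitrary coefficients, we need a compactly
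supported $\varphi$ whose Radon transform vanishes at $n$ given points. We first
record which functions are such transforms. Put $J=k+d+3$.

\begin{lemma}[Range condition]\label{lem:range}
Let $u(\omega,b)$ be $(1-b^2)_+^{J-1/2}$ times a real polynomial, with
$u(-\omega,-b)=u(\omega,b)$. Suppose that, for every $i\ge0$, the moment
$\int u(\omega,b)b^i\,db$ is a polynomial in $\omega$ of degree at most $i$. Then
$u=\Rad\varphi$ for some $\varphi\in C^{k+1}(\R^d)$ supported in the closed unit
ball. For $|\gamma|=k+1$,
\[
 \|\partial_{x'}^\gamma\varphi\|_{H^{-m}(\R^d)}^2\lesssim
 \int_{\Sph^{d-1}}\int_\R|\omega'|^{2k+2}|\lambda|^{2\beta+d}
 |\widehat u(\omega,\lambda)|^2\,d\lambda\,d\omega ,
\]
where the Fourier transform is taken in $b$.
\end{lemma}

\begin{proof}
We use the Helgason--Ludwig theorem \cite[Theorem~II.4.2]{Nat}. It states that a
smooth even function vanishing for $|b|\ge a$, whose $i$th moment is a
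homogeneous polynomial of degree $i$ for each $i$, is the Radon transform of a
smooth function supported in $|x|\le a$.

By parity, the moments of $u$ agree on the sphere with such homogeneous
polynomials. This remains true after convolution in $b$ with an even mollifier,
so the theorem applies to the mollified functions. We have
$u\in L^2(\Sph^{d-1};H^{J-1}(\R))$. By the slice identity
$\widehat\varphi(\lambda\omega)=\widehat{\Rad\varphi}(\omega,\lambda)$, the preimages
converge in $H^{J-1-(d-1)/2}(\R^d)$, which embeds in $C^{k+1}$. The limit is the
required $\varphi$. The same identity and polar coordinates give the estimate.
\end{proof}

The next lemma produces the zeros. All its factors have nonnegative frequencies,
so multiplying them creates no low frequency. This is what will preserve the
moment condition.

\begin{lemma}[Annihilating multiplier]\label{lem:mult}
Assume \eqref{eq:R1} and put $T=n^{1/D}$. Let $(\omega_j,b_j)$, $j\le n$, be any
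parameters with $w(\omega_j)=w_j$. There is a finite sum
\[
 P(\omega,t)=\sum_{l\ge2T}Y_l(\omega)\cos lt,\qquad \deg Y_l\le l/2,
\]
with real polynomials $Y_l$, such that $P(-\omega,t+\pi)=P(\omega,t)$ and
$P(\omega_j,\arccos b_j)=-1$ whenever $|b_j|<1$. Uniformly in the parameters,
\begin{equation}\label{eq:P}
 \int_{\Sph^{d-1}}\int_0^{2\pi}|\omega'|^{2k+2}|\partial_t^iP|^2\,dt\,d\omega
 \lesssim T^{2i-d+D},\qquad 0\le2i\le2k+2+d .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Take the points $(\omega_j,\arccos b_j)$ with $|b_j|<1$ and their images under the
group of order four generated by $(\omega,t)\mapsto(\omega,-t)$ and
$(\omega,t)\mapsto(-\omega,t+\pi)$. Denote them by $(\omega_a,t_a)$. Put
$r_a=|\omega_a'|$, $T_a=\lceil T/r_a\rceil$, $K=2d+k+1$, and
\[
 \mathcal J_a(t)=\Bigl(\frac{\sin(T_at/2)}{T_a\sin(t/2)}\Bigr)^{2K},\qquad
 p_a(\omega,t)=e^{3\mathrm iKT_a(t-t_a)}\mathcal J_a(t-t_a)\,
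 \mathcal J_a(\arccos\omega\cdot\omega_a).
\]
The function $\mathcal J_a$ is an even trigonometric polynomial of degree at most
$KT_a$. So $p_a$ has degree at most $KT_a$ in $\omega$, its frequencies in $t$ are
at least $2KT_a$, and $p_a(\omega_a,t_a)=1$. In any nonempty product of the $p_a$,
every frequency is at least $2T$ and at least twice the degree in $\omega$. Define
$P$ as the group average of the real part of
\[
 P_0=\prod_a(1-p_a)-1 .
\]
It has all the stated algebraic properties. It remains to prove \eqref{eq:P} for
$P_0$.

\textbf{Step 2: a pointwise bound.}
With distances in $t$ taken on the circle,
\[
 |\partial_t^ip_a|\le CT_a^i\mathcal E_a,\qquad
 \mathcal E_a=(1+T_a|t-t_a|)^{-2K}(1+T_a|\omega-\omega_a|)^{-2K}.
\]
Write $w=w(\omega)$, $F_a(w)=(1+T|w-w(\omega_a)|)^{-2d}$ and $F=\sum_aF_a$. By
\eqref{eq:polar},
\begin{equation}\label{eq:Fa}
 (1+T_a|\omega-\omega_a|)^{-2d}\lesssim F_a(w),
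\end{equation}
and therefore $\sum_a\mathcal E_a\lesssim F(w)$. For a nonempty index set $I$,
Leibniz' rule gives
\[
 \Bigl|\partial_t^i\prod_{a\in I}p_a\Bigr|
 \le C^{|I|}\sum_{a\in I}T_a^i\prod_{a'\in I}\mathcal E_{a'} ,
\]
after increasing $C$ to absorb a power of $|I|$. Sum over $I$, use
$\prod_a(1+C\mathcal E_a)\le e^{C'F}$, and apply the Cauchy--Schwarz inequality.
With a new constant $C$, this yields
\[
 |\partial_t^iP_0|^2\lesssim e^{CF(w)}\sum_aT_a^{2i}\mathcal E_a .
\]

\textbf{Step 3: integration over the free parameters.}
Write $\omega=(rw,\omega'')$ and $\zeta=(r,\omega'')$. The point $\zeta$ ranges over
a hemisphere of dimension $d-1-D$, which is a single point if $D=d-1$. We have
$d\omega=r^D\,dw\,d\zeta$ and $|\zeta-\zeta_a|\le|\omega-\omega_a|$. Also
$r\le r_a(1+T_a|\zeta-\zeta_a|)$, because $r_aT_a\ge1$. From \eqref{eq:Fa} and the
choice of $K$,
\[
 T_a^{2i}\iint r^{2k+2+D}\mathcal E_a\,d\zeta\,dt
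 \lesssim r_a^{2k+2+D}T_a^{2i-d+D}F_a(w)\lesssim T^{2i-d+D}F_a(w).
\]
The last step uses $r_aT_a\simeq T$ and $2i\le2k+2+d$. The integral in
\eqref{eq:P} is thus at most $CT^{2i-d+D}\int Fe^{CF}dw$.

Finally, $F(w)\lesssim\int\mathcal K(w,\tilde w)N_n(\tilde w,1)\,d\tilde w$. Here
$\mathcal K$ is the symmetric kernel $T^D\sum_\pm(1+T|w\pm\tilde w|)^{-2d}$,
normalized by a factor $\simeq1$ to have integral one. Jensen's inequality and
\eqref{eq:R1} give $\int e^{(C+1)F}dw\lesssim1$.
\end{proof}

\section{Proof of the lower bounds and completion of the main theorems}
\label{sec:low}

\subsection{Individual targets}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
\textbf{Step 1: a fixed test function.}
Translations and dilations preserve $\Sigma_n^W$. We may therefore assume that
$[-2,2]^d\subset\Omega$ and that $\partial_{x'}^\gamma f\in L^2$ does not vanish
almost everywhere on the unit ball. By the Weierstrass theorem, there is a
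polynomial $q_1$ such that
\[
 \varphi_0=(1-|x|^2)_+^{J-d/2}q_1(x)\qquad\text{satisfies}\qquad
 c_f:=\int f\,\partial_{x'}^\gamma\varphi_0\ne0 .
\]
Substitute $x=b\omega+\sqrt{1-b^2}\,y$ with $y\perp\omega$ in the Radon transform.
Odd moments in $y$ vanish, and even moments are polynomials in $\omega$. Hence
$\Rad\varphi_0=(1-b^2)_+^{J-1/2}q_0(\omega,b)$ for a polynomial $q_0$.

\textbf{Step 2: the correction.}
Let $g\in\Sigma_n^W$, and let $P$ be given by Lemma~\ref{lem:mult} for its
parameters. Define
\[
 u(\omega,\cos t)=\Rad\varphi_0(\omega,\cos t)\,P(\omega,t),
\]
and put $u=0$ for $|b|>1$. This function is even and has the form required in
Lemma~\ref{lem:range}. Its $i$th moment is
\[
 \sum_{l\ge2T}Y_l(\omega)\int_0^\pi\cos(lt)\cos^it\,\sin^{2J}t\;
 q_0(\omega,\cos t)\,dt .
\]
Only the terms with $l\le i+C_2$ survive, where $C_2=2J+\deg q_0$. Assume
$T\ge3C_2$. The moment then vanishes for $i\le T$. For $i>T$ its degree is at most
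$(i+C_2)/2+C_2\le i$.

Lemma~\ref{lem:range} provides $\varphi_1$ with $\Rad\varphi_1=u$. It is orthogonal
to all $(\omega\cdot x)^i$ with $i\le T$, and hence to all polynomials of degree
at most $T$. Moreover, $\Rad(\varphi_0+\varphi_1)$ vanishes at every
$(\omega_j,b_j)$. By \eqref{eq:dual},
\begin{equation}\label{eq:annihilate}
 \int g\,\partial_{x'}^\gamma(\varphi_0+\varphi_1)=0 .
\end{equation}

\textbf{Step 3: the size of the correction.}
Put $i_1=\lceil\beta+d/2\rceil$, so that $2i_1\le2k+2+d\le2J-1$. Each application
of $\partial_b=-(\sin t)^{-1}\partial_t$ costs at most two powers of $\sin t$.
Hence $|\partial_b^iu|\lesssim\sum_{i'\le i}|\partial_t^{i'}P|$ for $i\le i_1$. By
\eqref{eq:P},
\[
 \iint|\omega'|^{2k+2}|\partial_b^iu|^2\,db\,d\omega\lesssim T^{2i-d+D},
 \qquad i=0,\ i_1 .
\]
Plancherel's theorem, H\"older's inequality and Lemma~\ref{lem:range} now give
\begin{equation}\label{eq:size}
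 \|\partial_{x'}^\gamma\varphi_1\|_{H^{-m}(\R^d)}\lesssim T^{\beta+D/2}=n^{S_D}.
\end{equation}

\textbf{Step 4: conclusion.}
We have $f\in H^{m+\beta+D/2}(\Omega)$. There are therefore polynomials of degree
at most $T$ within $o(T^{-\beta-D/2})$ of $f$ in $H^m((-3/2,3/2)^d)$. To obtain
them, cut off $f$ inside $(-2,2)^d$, substitute $x_i=2\cos t_i$, and truncate the
cosine series. Orthogonality and \eqref{eq:size} give
$\int f\,\partial_{x'}^\gamma\varphi_1=o(1)$, uniformly in $g$. With
\eqref{eq:annihilate} we obtain
\[
 |c_f|-o(1)\le\Bigl|\int(f-g)\,\partial_{x'}^\gamma(\varphi_0+\varphi_1)\Bigr|
 \lesssim n^{S_D}\|f-g\|_{H^m(\Omega)} .
\]
This is the lower bound. For smooth $f$ and $D\ge2$, the matching upper bound
follows from Section~\ref{sec:up} with $s$ so large that $A,G>S_D$.
\end{proof}

\subsection{Frozen biases}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
We use the packet transform of
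\cite[Proposition~4.8, Theorem~4.9 and Lemma~4.10]{W}, with Gevrey parameter
$1/2$. It is a linear map $\mathcal A_h:H^m(\Omega)\to L^2(\Sph^{d-1}\times\R)$,
bounded uniformly in $h$. For bounded $b_0$,
\[
 |\mathcal A_h[\sigma_k(\omega_0\cdot x-b_0)](\omega,b)|\lesssim h^{\beta-d/2}
 \sum_\pm e^{-c\,((|\omega\mp\omega_0|+|b\mp b_0|)/h)^{1/2}} .
\]
For a suitable radial $\psi\in C_c^\infty$ and $\psi_h=h^k\psi(\cdot/h)$, one has
$\mathcal A_h\psi_h=h^{\tau_0-1/2}\Psi(b/h)$ with a nonzero Schwartz function
$\Psi$. The $\psi_h$ are bounded in $B^{k+d/p}_{p,q}$ \cite[Lemma~2.4]{W}.

Thus $|\mathcal A_h\psi_h|\gtrsim h^{\tau_0-1/2}$ on a strip $\Sph^{d-1}\times hI$,
where $I$ is a fixed interval. Let $R=C\log^2(1/h)$. Only $O(1+nRh)$ of the points
$\pm(\omega_j,b_j)$ lie within $Rh$ of this strip. Their $Rh$-neighborhoods cover a
proportion $O((1+nRh)(Rh)^{d-1})$ of it. This proportion is at most $1/2$ when
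$h$ is a small multiple of $n^{-1/d}(\log n)^{-2}$. On the rest of the strip, a
network $g$ with budget $M$ satisfies $|\mathcal A_hg|=o(h^{\tau_0-1/2})$, provided
$C$ is large. Hence $\|\psi_h-g\|_{H^m}\gtrsim h^{\tau_0}$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:besov}]
Theorem~\ref{thm:individual}, applied to a multiple of $x_1^{k+1}$, gives
$E_n^W\gtrsim n^{-S_D}$. The other two bounds come from rescaling the hard
targets of \cite{W}. The proofs of \cite[Theorems~5.2 and~5.7]{W} exhibit
functions
\[
 F_h=K^{-1/p}\sum_{i=1}^Kh^k\psi\Bigl(\frac{x-x_i}h\Bigr),\qquad
 \psi\in C_c^\infty\text{ fixed},
\]
whose $H^m$ distance from all networks with $n$ neurons, budget $M$ and biases in
$[-M,M]$ is bounded below as follows. For $K=1$ and $h\simeq n^{-1/(d-1)}$, it is at
least $cn^{-\tau_0/(d-1)}$. For a row of bumps with
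$h\simeq n^{-1/d}(\log n)^{-2}$, it is at least
$cn^{-(\tau_0+\alpha)/d}(\log n)^{-2\tau_0}$.

The functions $h^{s_+}F_h$ are bounded in $B^s_{p,q}$, by the computation in
\cite[Lemmas~2.4 and~2.6]{W} with $k+s_+$ in place of $k$. We need the distance
from $h^{s_+}F_h$ to networks with budget $M$. This is $h^{s_+}$ times the distance
from $F_h$ to networks with budget $Mh^{-s_+}$. The first of the two bounds is
independent of the budget. In the second, the budget enters only through the
estimate $Mh^{\beta-d/2}e^{-cR_h^{1/2}}$ for distant neurons, with
$R_h=C\log^2(1/h)$. Increasing $C$ absorbs the factor $h^{-s_+}$. Since
$\tau=\tau_0+s_+$, we obtain
\begin{equation}\label{eq:free}
 E_n^W\gtrsim n^{-A},\qquad E_n^W\gtrsim n^{-G}(\log n)^{-2\tau}.
\end{equation}
The largest of the three bounds is the asserted one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
The bounds \eqref{eq:free} also hold for fully adapted networks. So freezing does
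not lower the exponent if $\min\{A,G\}\le S_D$. Otherwise, the case $D=1$ of
Theorem~\ref{thm:besov} shows that fully adapted networks have exponent at least
$\min\{A,G,S_1\}>S_D$.

For $s=k+d/p$ we have $A=S_{d-1}$, and $G\ge A$ exactly when $p\le p_*$, with
equality only at $p_*$. Both $A$ and $G$ increase strictly with $s$. This gives
(i) and (ii). For (iii), combine the upper bound, in which $\kappa_+=0$, with
Theorem~\ref{thm:individual} and the embedding
$B^{k+d/p}_{p,q}(\Omega)\hookrightarrow H^{k+d/2}(\Omega)$.
\end{proof}

\section*{Conclusion}

For regular frozen weights and $2\le D\le d-1$, freezing $D$ parameters of every
neuron has one effect on the algebraic rates of the Besov balls considered here.
It caps the exponent at $1/2+(k-m+1/2)/D$. On the critical line this cap costs
nothing, even when all directions are frozen. By contrast, evenly spread frozen
biases remove the whole algebraic gain there when $0\in\Omega$ and the budget is
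fixed.

We have not shown that the two logarithmic factors in Theorem~\ref{thm:besov} are
necessary, and for $D=1$ the upper bound loses an arbitrarily small power of $n$.
Nor do we claim that a training algorithm finds the approximants.

\end{document}
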